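# A Lyapunov Function and Stability Theory for Long Nonnegative Least Mean Fourth Filters with Independent Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Simulations show that the stability of the nonnegative least mean fourth (NNLMF) algorithm depends on both the step-size and the initialization. This paper gives a theory of that dependence for independent Gaussian regressors with exponentially decaying correlations between taps. The filter length $M$ tends to infinity, the weights and the step-size are of order $M^{-1/2}$, and the number of iterations is of order $M$. We prove that the algorithm then follows a nonlinear diffusion, and that this diffusion has an exact Lyapunov function: the Fisher information of the log-weights minus an explicit function of the excess mean-square error. Every limiting learning curve therefore either diverges in finite time or stays bounded with a square-integrable derivative. We obtain an explicit sufficient condition for stability. For a scaled initialization at large squared distance $d$ from the system, we locate the stability boundary, within constant factors, at step-size $M^{-1/2}d^{-3/2}$. Bounded curves converge for white inputs under a nondegeneracy condition, and for correlated inputs under an explicit bound on the step-size or on the signal-to-noise ratio. The limit can depend on the initialization.

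## I. Introduction

Physical considerations often require the parameters of an identified system to be nonnegative. The nonnegative least-mean-square (NNLMS) algorithm [2] handles this requirement online by making the correction of each weight proportional to that weight. Its transient and steady-state behaviors were modeled in [2], [3]. The NNLMF algorithm combines this mechanism with the cubed error of the least mean fourth (LMF) algorithm [4], which is advantageous for light-tailed noise.

Ni, Yang, Chen, Richard and Bermudez [1] derived approximate moment recursions for NNLMF. These recursions presuppose convergence. The simulations in [1] show that convergence depends jointly on the step-size $\mu$ and on the initial squared weight error $d$, and the authors left the theory of this dependence open. For LMF the question was studied in [5], [6]. The multiplicative update adds a difficulty. The error sets the strength of the gradient noise, this noise reshapes the whole weight distribution, and the distribution determines the error. No finite set of moments closes this loop.

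Several works outside adaptive filtering are related. High-dimensional limits of online algorithms were developed in [7]. For stochastic gradient descent on diagonal linear networks, [8] derives such a limit and proves risk decay by an entropy argument. When the noise strength is *fixed*, the diffusion studied below is known to be tied to a nonnegative Lasso problem [9] and to have a product Gamma invariant measure [10]. Decay of relative Fisher information at fixed noise strength is also classical [11], and the use of Fisher information for nonlinear kinetic equations goes back to [12]. To our knowledge, no Lyapunov function was known for the feedback loop described above.

This paper provides one, and builds a stability theory on it. Under the assumptions of Section III, the results are as follows.

1. Long NNLMF and NNLMS filters follow a diffusion whose noise strength is a function of its own excess mean-square error (EMSE) (Theorem 1).
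2. This diffusion has an exact Lyapunov function at every step-size (Theorem 2).
3. Limiting learning curves either diverge in finite time or are bounded and cannot approach a limit cycle. For scaled initializations with large $d$, the NNLMF boundary lies at $\mu\asymp M^{-1/2}d^{-3/2}$. NNLMS does not diverge in this regime (Theorem 3).
4. Under any one of three explicit conditions, bounded curves converge to a critical point of a scalar potential. This potential can have several wells (Theorem 4).

The regressors are independent in time, so tapped delay lines are not covered. The limit $M\to\infty$ is taken before the long-time limit, and no claim is made about $n\to\infty$ at fixed $M$.

Sections II and III give the system model and the assumptions. Section IV introduces the long-filter model. Sections V, VI and VII contain the Lyapunov, stability and convergence analyses. Section VIII gives examples, and Section IX concludes.

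For vectors in $\mathbb R^M$ we use the normalized quantities
$$\langle x,y\rangle=\tfrac1M x^\top y,\qquad \|x\|_p^p=\tfrac1M\textstyle\sum_i|x_i|^p,\qquad \|x\|_A^2=\langle x,Ax\rangle,$$
and we write $\|x\|=\|x\|_2$ and $\bar x=\langle\mathbf 1,x\rangle$. Functions of vectors act entrywise, $\circ$ is the Hadamard product, and $D_x$ is the diagonal matrix with diagonal $x$. Positive constants $c,C$ never depend on $M$ or on a tap index.

## II. Nonnegative System Identification

Let $w^*\in\mathbb R^M$ be the unknown system, whose entries may have either sign. With regressor $u(n)$ and noise $z(n)$, the error and the update are
$$e(n)=z(n)+[w^*-w(n)]^\top u(n),\tag{1}$$
$$w(n+1)=w(n)+\mu D_{u(n)}w(n)\,e^q(n).\tag{2}$$
The NNLMF algorithm has $q=3$ and the NNLMS algorithm has $q=1$. If $R$ is the input covariance, the EMSE of one realization is
$$\zeta(n)=[w(n)-w^*]^\top R\,[w(n)-w^*].$$

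Let $\gamma$ be a standard normal variable independent of $z$, and define
$$\alpha(\xi)=q\,\mathbb E(z+\sqrt\xi\gamma)^{q-1},\qquad \beta(\xi)=\mathbb E(z+\sqrt\xi\gamma)^{2q}.\tag{3}$$
With $\sigma^2=\mathbb Ez^2$, NNLMF has
$$\alpha=3(\sigma^2+\xi),\qquad \beta=\mathbb Ez^6+15\xi\,\mathbb Ez^4+45\sigma^2\xi^2+15\xi^3,$$
and NNLMS has $\alpha=1$ and $\beta=\sigma^2+\xi$.

## III. Statistical Assumptions

We consider a sequence of problems with $M\to\infty$, and set $W(n)=\sqrt M\,w(n)$. The following assumptions hold throughout.

A.1) The vectors $u(n)$ are i.i.d. $\mathcal N(0,R)$, where $R=(r_{i-j})$, $r_0=1$, $|r_j|\le Ce^{-c|j|}$, and $R\succeq\kappa I$ for a fixed $\kappa>0$.

A.2) The noise is i.i.d. and independent of the input. Its law is fixed and symmetric, with finite moments of all orders and $\sigma^2>0$. For $q=3$, $\mathbb Ez^6<15\sigma^2\,\mathbb Ez^4$.

A.3) The step-size is $\mu=\nu/\sqrt M$ with $\nu>0$ fixed. The system is $w^*=a/\sqrt M$ with $|a_i|\le C$, and its output power $P=\|a\|_R^2$ is bounded away from zero.

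A.4) The entries of $W(0)$ are positive, mutually independent, and independent of the data. They satisfy $\mathbb EW_i^p(0)\le C_p$ for all $p\ge1$ and $\mathbb E\log^2W_i(0)\le C$. Each $\log W_i(0)$ is constant or has a log-concave density. Finally, $\mathbb E\zeta(0)\ge c$.

Assumption A.1) makes the usual independence assumption exact, and it allows both covariance matrices used in [1]. Assumption A.2) covers uniform, binary and Gaussian noise. Assumption A.3) is the scaling at which gradient noise contributes an EMSE of order one. Assumption A.4) covers deterministic, uniform and Gamma initializations.

The step-size and the noise enter the analysis through
$$\Lambda(\xi)=\frac{\nu\beta(\xi)}{2\alpha(\xi)},\qquad \Phi(\xi)=\int_\xi^\infty\frac{dy}{\Lambda^2(y)}.\tag{4}$$
We have $\Lambda'>0$. Indeed, for $q=3$ the function $(\sigma^2+\xi)\beta'-\beta$ is increasing, and it is positive at zero by A.2).

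## IV. Long-Filter Model

Let $B$ be a Brownian motion with covariance $R$. The model is
$$dx=[R(a-X)-\lambda\mathbf 1]\,dt+\sqrt{2\lambda}\,dB,\qquad X=e^x,\quad X(0)=W(0),\tag{5}$$
$$\lambda(t)=\Lambda(\xi_M(t)),\qquad \xi_M(t)=\mathbb E\|X(t)-a\|_R^2.\tag{6}$$
Equivalently, $dX=D_X[R(a-X)dt+\sqrt{2\lambda}\,dB]$. Put $m=\mathbb EX$ and $Q=\mathbb E\langle X,[R(a-X)]^2\rangle$. Itô's formula gives
$$\dot{\bar m}=\langle a,R(a-m)\rangle-\xi_M\le\tfrac12(P-\xi_M),\tag{7}$$
$$\dot\xi_M=-2Q+2\lambda\,\mathbb E\|X\|^2_{R\circ R}.\tag{8}$$

**Lemma 1.**

(a) There is $\epsilon_0>0$ such that, with $\theta_{ij}=e^{-\epsilon_0|i-j|}$ and $Y_i=\sum_j\theta_{ij}X_j$, every vector $X\ge0$ satisfies
$$\sum_j\theta_{ij}X_j[R(a-X)]_j\le CY_i-cY_i^2,\qquad |(RX)_i|\le CY_i.\tag{9}$$
For any prescribed continuous $\lambda>0$, equation (5) has a unique global solution. For $p\ge2$,
$$(\mathbb EX_i^p(t))^{1/p}\le C_p\Big(1+\max_{[0,t]}\lambda+\max_j(\mathbb EX_j^p(0))^{1/p}\Big),\tag{10}$$
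where $C_p$ depends only on $p$ and on the bounds for $R$ and $a$.

(b) The system (5), (6) has a unique solution on a maximal interval $[0,T_M)$. The function $\xi_M$ is smooth, and it is unbounded if $T_M<\infty$.

(c) Suppose that $\xi_M\le K$ on $[0,t]$, with $t>0$. Then $x(t)$ satisfies a Poincaré inequality with constant $C_K(1+t)$. It has a smooth positive density $\rho$, and the score $s=\nabla\log\rho$ satisfies $\mathbb E|s_i|^p\le C_{K,p}(t^{-p/2}+t^{p/2})$. If the initial law has finite Fisher information, then $\mathbb E\|s(t)\|_R^2\le\mathbb E\|s(0)\|_R^2+C_Kt$.

**Theorem 1.** Define $t_M(\tau)$ by $dt_M/d\tau=\nu\alpha(\xi_M(t_M))$ and $t_M(0)=0$. Suppose that $\xi_M(t_M(\tau))\le K$ on $[0,\tau_1]$ along a sequence of lengths. Then the algorithm and the model can be coupled so that
$$\max_{n\le\tau_1M}\Big\{\big|\zeta(n)-\xi_M(t_M(n/M))\big|+\big\|W(n)-X(t_M(n/M))\big\|\Big\}\to0$$
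in probability. With probability tending to one, all weights stay positive for $n\le\tau_1M$.

The proofs are in Appendices A and B.

By (8) and (10), $|\dot\xi_M|\le C_K$ until $\xi_M$ first reaches $K$. Every sequence of lengths therefore has a subsequence along which $\xi_M\to\xi$ locally uniformly on an interval $[0,T_*)$, where $\xi$ is unbounded if $T_*<\infty$. We call $\xi$ a *limit curve*, and take all limits in $M$ along its subsequence. We choose the subsequence so that $P$ and the empirical law of the $a_i$ also converge.

## V. Lyapunov Analysis

Define the Fisher information of the log-weights, the velocity field of their law, and the candidate Lyapunov function by
$$\mathcal I=\mathbb E\|s\|_R^2,\qquad v=R(a-X)-\lambda\mathbf 1-\lambda Rs,\qquad \mathcal L=\mathcal I-\Phi(\xi_M).\tag{11}$$
We set $\mathcal I(0)=\infty$ if the initial law does not have finite Fisher information.

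**Theorem 2.** For every $M$ and $\nu$, the function $\mathcal L$ is nonincreasing on $[0,T_M)$. It is locally absolutely continuous on $(0,T_M)$, and
$$\dot{\mathcal L}=-2\mathcal D/\lambda^2,\tag{12}$$
where
$$\mathcal D=\mathbb E\langle X,v^2\rangle+\frac\lambda M\,\mathbb E\,\mathrm{Tr}\{(\nabla v)^2\}\ \ge\ \mathbb E\langle X,v^2\rangle+\lambda(\lambda\mathcal I-\bar m)^2.\tag{13}$$

*Proof.* By Lemma 1, $\mathbb E[\phi s_i]=-\mathbb E\,\partial_i\phi$ for every polynomial $\phi$ in $X$. Since $R$ has unit diagonal, this gives $\mathbb Es=0$ and $\mathbb E\langle RX,s\rangle=-\bar m$. Hence, for every constant vector $b$ and every $\ell$,
$$\mathbb E\|b-X-\ell s\|_R^2=\mathbb E\|b-X\|_R^2-2\ell\bar m+\ell^2\mathcal I.\tag{14}$$
Take $\ell=\lambda$ and $b=a-\lambda R^{-1}\mathbf 1$. The terms in $\bar m$ cancel, and we obtain
$$\mathbb E\|v\|_{R^{-1}}^2=\xi_M+\lambda^2\mathcal I-2\lambda\bar a+\lambda^2\|\mathbf 1\|_{R^{-1}}^2.\tag{15}$$
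This cancellation is the key point. Apart from $\mathcal I$, the only statistic left in (15) is the one that controls $\lambda$.

We now differentiate the left side of (15). Let
$$V=\textstyle\sum_ie^{x_i}-b^\top x,\qquad \varphi=V+\lambda\log\rho,\qquad \Delta_R=\sum_{i,j}R_{ij}\partial_i\partial_j.$$
Then $v=-R\nabla\varphi$. The generator of (5) is $\mathcal A=-R\nabla V\cdot\nabla+\lambda\Delta_R$, and $\partial_t\rho=\mathcal A^*\rho=-\operatorname{div}(\rho v)$. Thus
$$\partial_t\varphi=\lambda\Delta_R\varphi+(\nabla\varphi-\nabla V)^\top R\nabla\varphi+\dot\lambda\,(\log\rho+\mathbf 1^\top R^{-1}x).$$
For smooth $F$ we have $(\partial_t-\mathcal A^*)(\rho F)=\rho\,\mathcal BF$, where
$$\mathcal B=\partial_t-R(2\nabla\varphi-\nabla V)\cdot\nabla-\lambda\Delta_R.$$
Taking the gradient of the equation for $\varphi$, and using $\nabla^2V=D_X$, gives
$$\mathcal Bv=-RD_Xv-\dot\lambda(Rs+\mathbf 1).$$
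For $F=\|v\|^2_{R^{-1}}$ it follows that
$$\mathcal BF=-2\langle X,v^2\rangle-\frac{2\lambda}M\mathrm{Tr}\{(\nabla v)^2\}-2\dot\lambda\langle v,s+R^{-1}\mathbf 1\rangle.$$
The matrix $\nabla v=-R\nabla^2\varphi$ is similar to a symmetric matrix, so $\mathrm{Tr}\{(\nabla v)^2\}\ge(\operatorname{div}v)^2/M$.

Let $\chi_L(x)=\chi(x/L)$ be smooth, compactly supported cutoffs increasing to one. Then
$$\frac d{dt}\mathbb E[\chi_LF]=\mathbb E[F\mathcal A\chi_L]+\mathbb E[\chi_L\mathcal BF].$$
Integrate over a compact subinterval of $(0,T_M)$ and let $L\to\infty$ with $M$ fixed. The first term on the right vanishes, because $\mathcal A\chi_L=O((1+\|X\|)/L)$ and both $X$ and $s$ have moments of all orders. The two nonpositive terms of $\mathcal BF$ converge by monotone convergence, and the remaining terms by dominated convergence. Therefore
$$\frac d{dt}\mathbb E\|v\|_{R^{-1}}^2=-2\mathcal D-2\dot\lambda\,\mathbb E\langle v,s+R^{-1}\mathbf 1\rangle.$$

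We have $\mathbb E\langle v,s\rangle=\bar m-\lambda\mathcal I$ and $\mathbb E\langle v,R^{-1}\mathbf 1\rangle=\bar a-\bar m-\lambda\|\mathbf 1\|^2_{R^{-1}}$. Comparing with the derivative of the right side of (15), all terms in $\dot\lambda$ cancel. What remains is
$$\dot\xi_M+\lambda^2\dot{\mathcal I}=-2\mathcal D.$$
Dividing by $\lambda^2=\Lambda^2(\xi_M)$ proves (12).

When $\mathcal D<\infty$, integration by parts gives $\mathbb E\operatorname{div}v=M(\lambda\mathcal I-\bar m)$, and Jensen's inequality gives (13). Monotonicity at $t=0$ follows from the last statement of Lemma 1(c). ∎

We next bound $\mathcal L$ from below by a function of the EMSE alone. For $\ell>0$, let
$$G(\ell)=\min_{y\ge0}\big\{\|a-y\|_R^2+2\ell\bar y\big\},\tag{16}$$
and let $m^\circ=m^\circ(\ell)$ be the minimizer. This is a nonnegative Lasso problem. With $g^\circ=R(a-m^\circ)-\ell\mathbf 1$, its optimality conditions are $g^\circ\le0$ and $m_i^\circ g_i^\circ=0$ for all $i$. These conditions and (9) show that $m_i^\circ\le C$. Since $G'=2\bar m^\circ$, they also give
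$$\Psi(\ell):=\langle a,R(a-m^\circ)\rangle=\|a-m^\circ\|_R^2+\ell\bar m^\circ=G-\tfrac12\ell G'\in[0,P].\tag{17}$$

The vector $m^\circ$ is the $\|\cdot\|_R$-projection of $a-\ell R^{-1}\mathbf 1$ onto the orthant, and $m^\circ/\ell$ is the projection of $a/\ell-R^{-1}\mathbf 1$. Projections are nonexpansive. Hence $\Psi$ is $\sqrt{P/\kappa}$-Lipschitz, $G'$ is uniformly Lipschitz, and $\Psi(\ell)/\ell$ is nonincreasing. We include the convergence of $G$, $G'$ and $\Psi$ in the choice of the subsequence that defines a limit curve, and keep the same symbols for all limits.

Expanding $\xi_M$ around $m^\circ$ and using (14) yields
$$\xi_M+\ell^2\mathcal I-G(\ell)=\mathbb E\|m^\circ-X-\ell s\|_R^2-2\langle g^\circ,m\rangle\ \ge\ \mathbb E\|m^\circ-X-\ell s\|_R^2.\tag{18}$$
Taking $\ell=\lambda$ shows that $\mathcal L\ge U(\xi_M)$, where
$$U(\xi)=\frac{G(\Lambda(\xi))-\xi}{\Lambda^2(\xi)}-\Phi(\xi),\qquad U'(\xi)=\frac{2\Lambda'(\xi)}{\Lambda^3(\xi)}\big[\xi-\Psi(\Lambda(\xi))\big].\tag{19}$$

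## VI. Stability Analysis

Call a limit curve *stable* if $T_*=\infty$ and $\xi$ is bounded. Call it *divergent* if $T_*<\infty$ and $\xi(t)\to\infty$ as $t\uparrow T_*$.

Theorem 1 translates these terms to the algorithm. In the stable case there is $K$ such that, for every $\tau_1$,
$$\Pr\{\textstyle\max_{n\le\tau_1M}\zeta(n)\le K\}\to1.$$
In the divergent case there is $\tau_1$ such that, for every $K$, this probability tends to zero.

**Theorem 3.**

(a) Every limit curve is stable or divergent. A stable curve satisfies $\int_0^\infty\dot\xi^2dt<\infty$ and $\limsup_{t\to\infty}\xi(t)\le P$.

(b) If $\limsup_M\mathcal I(0)<\Phi(\xi(0))$, the curve is stable.

(c) Let $q=3$ and $W(0)=k\psi$, where $k\ge1$ and $\psi$ obeys the moment bounds in A.4). There are $c_1,c_2>0$, independent of $\nu$ and $k$, such that the curve is stable if $\nu k^3\le c_1$ and divergent if $\nu k^3\ge c_2$.

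(d) For $q=1$, every limit curve is stable, for every $\nu$.

The initialization in (c) has the scaled form used in the experiments of [1]. Its mean squared distance to the system is $d=\mathbb E\|k\psi-a\|^2$, which is of order $k^2$ for large $k$. Part (c) thus places the boundary at $\mu\asymp M^{-1/2}d^{-3/2}$.

*Proof of (a).* Fix $t_0\in(0,T_*)$. For every $T<T_*$ and all large $M$, Theorem 2 and Lemma 1(c) give
$$\int_{t_0}^T\frac{2\mathcal D}{\lambda^2}\,dt\le\mathcal I(t_0)+\Phi(0)\le C,\tag{20}$$
with $C$ independent of $T$. The continuity equation gives $\dot\xi_M=2\mathbb E\langle D_XR(X-a),v\rangle$ and $\dot{\bar m}=\mathbb E\langle X,v\rangle$. By the Cauchy–Schwarz inequality,
$$\dot\xi_M^2\le4Q\mathcal D,\qquad \dot{\bar m}^2\le\bar m\,\mathcal D.\tag{21}$$

Let $K\ge P+1$. Consider an interval on which $\xi_M$ goes from $K$ to $K+1$ without leaving $[K,K+1]$. On it, $0\le\bar m\le C_K$, so (7) bounds its length by $C_K$. Wherever $\dot\xi_M>0$, equation (8) gives $Q\le C_K$. These constants do not depend on earlier values of $\xi_M$. Over this interval, (21) gives
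$$1\le\int(\dot\xi_M)_+\,dt\le C_K\Big(\int\mathcal D\,dt\Big)^{1/2}.$$
By (20), the number of such crossings after $t_0$ is bounded uniformly in $T$ and in large $M$. Hence $\xi$ is either bounded or tends to infinity. In the first case $T_*=\infty$. In the second, (7) and $\bar m\ge0$ force $T_*<\infty$.

For a stable curve, (10) bounds $Q$ and $\bar m$ uniformly in time. From (13), (20) and (21),
$$\limsup_M\int_1^T\big[\dot\xi_M^2+\dot{\bar m}^2+(\lambda\mathcal I-\bar m)^2\big]dt\le C\quad\text{for all }T.\tag{22}$$
Weak lower semicontinuity gives $\dot\xi\in L^2$. The variation of $\xi$ over windows of any fixed length therefore tends to zero. If $\limsup\xi>P$, then $\xi$ exceeds some $P+\epsilon$ on arbitrarily long intervals. This contradicts (7) and the boundedness of $\bar m$.

*Proof of (b).* Since $\mathcal I\ge0$, we have $\Phi(\xi_M(t))\ge-\mathcal L(t)\ge\Phi(\xi_M(0))-\mathcal I(0)$. The right side is bounded away from zero, while $\Phi$ vanishes at infinity.

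*Proof of (c).* Here $\Lambda(\xi)\asymp\nu(1+\xi)^2$, and all constants are independent of $\nu$ and $k$. By (10),
$$\xi_M(t)\le C_1\big(k^2+\max_{[0,t]}\lambda^2\big).$$
As long as $\xi_M\le3C_1k^2$, we have $\lambda\le C\nu k^4$, which is at most $k$ if $\nu k^3$ is small. Then $\xi_M\le2C_1k^2$, and by continuity this bound holds for all time.

Now let $\nu k^3$ be large. Put $\eta=\mathbb E\|X\|^2$ and $S(t)=\int_0^t2\lambda$, and write $\int_0^t\sqrt{2\lambda}\,dB=\hat B(S(t))$. Assumption A.4) gives $\mathbb E\psi_i^2\ge c$, so $\eta(0)\ge ck^2$. Suppose that
$$\eta\ge\tfrac18\eta(0)e^S\quad\text{on }[0,t].\tag{23}$$
Since $\eta\le C(1+\xi_M)$, we have $\lambda\ge c\nu\eta^2$. Hence
$$\frac{dt}{dS}\le\frac{Ce^{-2S}}{\nu k^4},\qquad t\le\frac C{\nu k^4}.\tag{24}$$

Fix $i$ and condition on $X(0)$. Let $\tilde{\mathbb E}$ denote expectation under the density $\exp(2\hat B_i(S)-2S)$. From (5),
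$$\mathbb E[X_i^2(t)\mid X(0)]=X_i^2(0)\,e^S\,\tilde{\mathbb E}\exp\Big(2\int_0^t[R(a-X)]_i\,dt'\Big).$$
By (9), $dY_i\le CY_i\,dt+Y_i\,dN$, where $N$ is a martingale with $d[N]=\varsigma^2dS$ and $0\le\varsigma\le1$. Under the new measure, $N$ gains a drift of at most $2\varsigma\,dS$. Since $\varsigma-\varsigma^2/8\le7/8$, the process $e^{-Ct/2-7S/8}\sqrt{Y_i}$ is then a nonnegative supermartingale.

Thus, with probability at least $1/2$ under the new measure, $Y_i\le CY_i(0)e^{7S/4}$ on $[0,t]$. Because $7/4<2$, (9) and (24) show that on this event
$$\int_0^t\big|[R(a-X)]_i\big|\,dt'\le\frac{C(1+Y_i(0))}{\nu k^4}.$$
Using $e^{-y}\ge1-y$ and averaging over $X(0)$, we find
$$\mathbb EX_i^2(t)\ge\tfrac12k^2e^S\Big(\mathbb E\psi_i^2-\frac C{\nu k^3}\Big).$$
For large $\nu k^3$, this improves the factor $1/8$ in (23) to $1/4$. By continuity, (23) holds on all of $[0,T_M)$. Then (24) gives $T_*\le C/(\nu k^4)$, and the curve is divergent by (a).

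*Proof of (d).* For $q=1$, (8) gives $\frac d{dt}\log(1+\xi_M)\le C(1+\xi_M)$. By (7), $\int_0^T\xi_M\,dt\le PT+2\bar m(0)$. Divergence in finite time is therefore impossible, and (a) applies. ∎

## VII. Convergence Analysis

By (19), the critical points of $U$ are the roots of
$$\xi=\Psi(\Lambda(\xi)).\tag{25}$$
For $\ell>0$, let $\Gamma(\ell)$ be a vector of independent Gamma variables with means $m_i^\circ(\ell)$ and common scale $\ell$. An entry with mean zero is identically zero.

**Theorem 4.**

(a) If a stable curve converges to $\xi_\infty$, then $\xi_\infty$ solves (25). With $\ell=\Lambda(\xi_\infty)$, there are couplings such that
$$\lim_{t\to\infty}\limsup_M\mathbb E\|X(t)-\Gamma(\ell)\|^2=0.$$

(b) Every stable curve converges under any one of the following conditions:

1. $\max_{[0,P]}\Lambda'<\sqrt{\kappa/P}$;
2. $\xi\Lambda'(\xi)<\Lambda(\xi)$ on $[0,P]$;
3. $R=I$, and the set of roots of (25) contains no interval.

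(c) Let $\xi_\circ$ be a root of (25) that is a strict local minimum of $U$, and let $\delta>0$. There is an initialization satisfying A.4) for which $|\xi(t)-\xi_\circ|<\delta$ for all $t$.

Condition 1 is an explicit upper bound on $\nu$. Condition 2 does not involve $\nu$. It always holds for NNLMS, and it holds for NNLMF at low signal-to-noise ratio. For Gaussian noise it reads $P<\sigma^2$.

*Proof of (a) and (b).* Write $[\cdot]$ for the time average over $[1,T]$, and $\operatorname{Var}$, $\operatorname{Cov}$ for the corresponding variance and covariance. Write $o(1)$ for terms that vanish as $M\to\infty$ and then $T\to\infty$. By (22), both $\dot{\bar m}$ and $\lambda\mathcal I-\bar m$ have mean square $o(1)$.

*Step 1: two inequalities.* Let $g=R(a-m)-\lambda\mathbf 1=\frac d{dt}\mathbb Ex$. Since $\mathbb Ex_i(T)\le\log m_i(T)\le C$ and $\mathbb Ex_i(1)\ge-C$,
$$[g_i]\le C/(T-1)\quad\text{for all }i.\tag{26}$$
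Equation (7), together with (14) for $b=m$ and $\ell=\lambda$, gives
$$\langle m,g\rangle=\dot{\bar m}+\mathbb E\|X-m\|_R^2-\lambda\bar m\ \ge\ \dot{\bar m}-\lambda(\lambda\mathcal I-\bar m).\tag{27}$$
Put $\mathcal V=[\|m-[m]\|_R^2]$. Averaging (27), and using (26) with $m\ge0$, we get
$$\mathcal V+\operatorname{Cov}(\lambda,\bar m)-o(1)\le\langle[m],[g]\rangle\le o(1).\tag{28}$$
We have $\operatorname{Var}\bar m\le\mathcal V/\kappa$ and, by (7), $\xi_M=P-\langle a,Rm\rangle-\dot{\bar m}$. Hence
$$\mathcal V\le\kappa^{-1}\operatorname{Var}\lambda+o(1),\qquad \operatorname{Var}\xi_M\le P\mathcal V+o(1).\tag{29}$$

*Step 2: $\operatorname{Var}\xi_M=o(1)$.* This is immediate in (a). Under condition 1 it follows from (29), because $\limsup\xi\le P$.

Under condition 2, repeat Step 1 with the weighted average $[F]'=[\lambda F]/[\lambda]$ and the vectors $y=m/\lambda$ and $g/\lambda=R(a/\lambda-y)-\mathbf 1$. Inequalities (26) and (27) now give
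$$\big[\|y-[y]'\|_R^2\big]'\le\operatorname{Cov}'\big(1/\lambda,\langle a,Ry\rangle\big)+o(1).$$
The left side is at least $P^{-1}\operatorname{Var}'\langle a,Ry\rangle$, and $\langle a,Ry\rangle=(P-\xi_M-\dot{\bar m})/\lambda$. Therefore
$$\operatorname{Cov}'\Big(\frac{\xi_M}{\Lambda(\xi_M)},\frac{P-\xi_M}{\Lambda(\xi_M)}\Big)\ge-o(1).$$
On $[0,P]$ the first function has a positive derivative and the second has a negative derivative. The covariance is thus at most $-c\operatorname{Var}\xi_M+o(1)$, which proves the claim.

Under condition 1 or 2, equation (25) has a unique root, and this root is the strict global minimizer of $U$. Indeed, $0\le\Psi\le P$. Under condition 1, $\xi-\Psi(\Lambda(\xi))$ is strictly increasing on $[0,P]$. Under condition 2, the same is true after division by $\Lambda(\xi)$. In these two cases we denote the root by $\xi_\infty$.

*Step 3: the limit.* By Step 2, (28) and (29), both $\mathcal V$ and $\langle[m],[g]\rangle$ are $o(1)$. With $m^\circ$ and $g^\circ$ evaluated at $[\lambda]$,
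$$\|[m]-m^\circ\|_R^2=\langle[m],g^\circ\rangle-\langle[m],[g]\rangle+\langle m^\circ,[g]\rangle\le o(1).$$
Thus $[\xi_M]=\Psi(\Lambda([\xi_M]))+o(1)$. In each case, $[\xi_M]=\xi_\infty+o(1)$ and $\xi_\infty$ solves (25).

Let $\ell=\Lambda(\xi_\infty)$. By (22), $[\mathcal I]=\bar m^\circ(\ell)/\ell+o(1)$, so (17) gives $[\mathcal L]=U(\xi_\infty)+o(1)$. Since $\mathcal L$ is nonincreasing,
$$\lim_{t\to\infty}\limsup_M\mathcal L(t)\le U(\xi_\infty).\tag{30}$$
Under condition 1 or 2, the bound $U(\xi_M)\le\mathcal L$ now forces $\xi(t)\to\xi_\infty$. Condition 3 is treated in Appendix C.

*Step 4: the weight distribution.* Let $h=m^\circ(\ell)-X-\ell s$. By (18) and (30), $\mathbb E\|h\|^2\to0$ as $M\to\infty$ and then $t\to\infty$. Write $\mathbb E_i$ for expectation given $X_1,\dots,X_{i-1}$, and put $F_i(y)=\mathbb E_ie^{-yX_i}$ for $y\ge0$. Integration by parts in $x_i$ gives
$$(1+\ell y)F_i'(y)+m_i^\circ F_i(y)=\mathbb E_i[h_ie^{-yX_i}].$$
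Solving this equation from $F_i(0)=1$,
$$\big|F_i(y)-(1+\ell y)^{-m_i^\circ/\ell}\big|\le y\,\mathbb E_i|h_i|.$$

The second term on the left is the Laplace transform of $\Gamma_i(\ell)$. The $m_i^\circ$ and the fourth moments of $X_i$ are uniformly bounded. By the continuity theorem for Laplace transforms and uniform integrability, the expected squared Wasserstein distance between the conditional law of $X_i$ and the law of $\Gamma_i(\ell)$ tends to zero on average over $i$.

Couple these laws optimally, one coordinate after another. The conditional law of each $\Gamma_i$ does not depend on earlier coordinates, so the $\Gamma_i$ are independent.

*Proof of (c).* Let $\ell=\Lambda(\xi_\circ)$. Start from independent Gamma variables with means $m_i^\circ+\epsilon$ and scale $\ell$. Then
$$\mathcal I(0)=\frac{\bar m^\circ+\epsilon}\ell,\qquad \xi_M(0)=\|a-m^\circ-\epsilon\mathbf 1\|_R^2+\ell(\bar m^\circ+\epsilon).$$
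As $M\to\infty$ and then $\epsilon\to0$, (17) shows that $\xi_M(0)\to\xi_\circ$ and $\mathcal L(0)\to U(\xi_\circ)$. We may assume that $U(\xi_\circ\pm\delta)>U(\xi_\circ)$. For small $\epsilon$, the inequality $U(\xi_M(t))\le\mathcal L(0)$ then keeps the curve away from $\xi_\circ\pm\delta$. ∎

## VIII. Examples

*A step-size rule.* Let the initial weights be independent and exponentially distributed, so that $\mathcal I(0)=1$. For Gaussian noise, NNLMF has $\Lambda=\frac52\nu(\sigma^2+\xi)^2$. For uniform or binary noise of the same variance, $\Lambda$ is smaller. In all three cases, Theorem 3(b) guarantees a stable limit curve if
$$\mu^2M\,[\sigma^2+\xi(0)]^3<\frac4{75}.$$
The bracket is the initial mean-square error, which can be measured. The rule needs no other knowledge of the system or of the input correlation.

*The steady-state bias.* For white inputs, the mean recursion of [1] has fixed points $w_i^*$ and $0$. Theorem 4(a) gives instead the means $(w_i^*-\vartheta)_+$, where
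$$\vartheta=\frac{\mu\beta(\xi_\infty)}{2\alpha(\xi_\infty)},\qquad \xi_\infty=\lim_M\sum_iw_i^*\min\{w_i^*,\vartheta\}.$$
This is the shrinkage mechanism of [9], with a threshold set by the error. With the parameters simulated in [1], the formula gives $\vartheta$ of order $10^{-3}$ or less, while the smallest positive coefficient is $0.1$. This is consistent with the agreement reported there.

*Two steady states.* Take NNLMF with $R=I$, $a=\mathbf 1$, $\nu=1$, and Gaussian noise of variance $3/40$. Equation (25) becomes
$$\xi=\min\big\{1,\tfrac52(\xi+\tfrac3{40})^2\big\}.$$
Its roots are $1/40$, $9/40$ and $1$. The first and last are strict local minima of $U$, so by Theorem 4 each is the limit from some initialization. At the first, the filter identifies the system with an EMSE of about $-16$ dB. At the last, the weight vector tends to zero. NNLMF can thus fail without diverging, at a step-size for which another initialization succeeds.

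## IX. Conclusion

For long filters with independent Gaussian regressors, the feedback between the error and the gradient noise of NNLMF has an exact Lyapunov function. It yields a dichotomy between stability and finite-time divergence, an explicit step-size rule, and a scalar potential for the steady states. Together with a direct proof of divergence, the analysis explains the dependence on step-size and initialization in this regime. Convergence of stable NNLMF curves for correlated inputs, when conditions 1 and 2 of Theorem 4 both fail, remains open. So does the extension to tapped delay lines.

## Appendix A: Proof of Lemma 1

(a) Fix $i$ and let $\Theta=\operatorname{diag}(\theta_{ij})_j$. For small $\epsilon_0$, the operator norm of $\Theta^{1/2}R\Theta^{-1/2}-R$ is at most $\sum_j|r_j|(e^{\epsilon_0|j|/2}-1)\le\kappa/2$. Hence
$$X^\top\Theta RX\ge\frac\kappa2\sum_j\theta_{ij}X_j^2\ge cY_i^2.$$
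Since $Ra$ has bounded entries and $|r_{i-j}|\le C\theta_{ij}$, this proves (9).

The quadratic variation rate of $Y_i$ is at most $2\lambda Y_i^2$. Localization and Gronwall's inequality therefore give global existence and finite moments of all orders. Itô's formula and Jensen's inequality then give
$$\frac d{dt}\mathbb EY_i^p\le p(C+p\lambda)\mathbb EY_i^p-pc\,(\mathbb EY_i^p)^{1+1/p},$$
which implies (10).

(b) Since $\langle x-x',e^x-e^{x'}\rangle\ge0$, the drift of (5) is dissipative in the norm $\|\cdot\|_{R^{-1}}$. Drive two solutions by the same $B$, with schedules $\lambda,\lambda'$ taking values in a compact subset of $(0,\infty)$. On bounded time intervals,
$$\mathbb E\|x(t)-x'(t)\|^2\le C\int_0^t|\lambda-\lambda'|^2.$$
Hölder's inequality gives
$$\big|\|X-a\|_R^2-\|X'-a\|_R^2\big|\le\|R(X+X'-2a)\|_4\,\|X+X'\|_4\,\|x-x'\|.\tag{31}$$
Picard iteration thus applies with $\Lambda(\min\{\xi,K\})$ in place of $\Lambda(\xi)$. Letting $K\to\infty$ gives the maximal solution. The derivative of each moment of $X$ is a polynomial in $\lambda$ and other moments, so $\xi_M$ is smooth.

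(c) Change $x(0)$ by $y$ and add a drift $h$ to (5). By dissipativity, $x(t)$ changes by at most $\|y\|_{R^{-1}}+\int_0^t\|h\|_{R^{-1}}$ in the same norm. So $x(t)$ is $C\sqrt{1+t}$-Lipschitz in the initial value and in Cameron–Martin shifts of $B$. A log-concave law on the line has Poincaré constant at most a universal multiple of its variance [13]. Tensorization with the Gaussian Poincaré inequality proves the first claim.

Parabolic regularity and the strong maximum principle show that $\rho$ is smooth and positive.

Let $\delta_i$ be the $i$th unit vector. The linearized response $y$ to an added drift $h$ solves $\dot y=-RD_Xy+h$. For the adapted choice
$$h(t')=\frac{\delta_i}t+\frac{t'}tX_i(t')R\delta_i,\qquad y(0)=0,$$
the solution is $y(t')=(t'/t)\delta_i$. Gaussian integration by parts along adapted directions (Bismut's method; see [14]) gives, for test functions $\phi$,
$$\mathbb E\,\partial_i\phi(x(t))=\mathbb E[\phi(x(t))N_i],\qquad N_i=\int_0^t\frac{h^\top R^{-1}dB}{\sqrt{2\lambda}}.$$
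Thus $s_i=-\mathbb E[N_i\mid x(t)]$. The moment bound follows from (10) and Burkholder's inequality.

Finally, the choice $y(0)=\delta_i$ and $h=X_iR\delta_i$ gives $y\equiv\delta_i$. Integrating by parts in the initial value as well, we obtain
$$s(t)=\mathbb E\Big[s(0)-\int_0^t(2\lambda)^{-1/2}D_X\,dB\ \Big|\ x(t)\Big].$$
The two terms are orthogonal, so Jensen's inequality proves the last claim. ∎

## Appendix B: Proof of Theorem 1

In this appendix we index the model by $\tau$ and write $\xi_n$ for its EMSE at $\tau=n/M$.

*Step 1: concentration of the model.* By (10), $Q\le C\sqrt{\xi_M}$. Also $R\circ R\succeq\kappa I$ and $\mathbb E\|X\|^2\ge c(\sqrt P-\sqrt{\xi_M})^2$. So (8) makes $\xi_M$ increase whenever it is small, and $\xi_M\ge2c_0$ for some $c_0\in(0,1)$.

By the Poincaré inequality and (10), the variables $\|X-a\|_R^2$ and $\|X\|_4^4$ have variances $O(1/M)$. By Itô's formula, their increments have fourth moments $O(|\tau-\tau'|^2)$. Kolmogorov's criterion then shows that their deviations from their means tend to zero in probability, uniformly on $[0,\tau_1]$.

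*Step 2: coupling.* Let $S(\tau)=\nu^2\int_0^\tau\beta(\xi_M)$. For a Brownian motion $\hat B$ with covariance $R$, the model reads
$$x(\tau)=x(0)+\int_0^\tau\nu\alpha(\xi_M)R(a-e^x)\,d\tau'+\hat B(S(\tau))-\tfrac12S(\tau)\mathbf 1.\tag{32}$$
Take the noise sequence and i.i.d. standard normal variables $\gamma_n$ independent of each other and of the model. Define
$$\hat f_n=(z(n)+\sqrt{\xi_n}\gamma_n)^q,\qquad S_n=\mu^2\sum_{j<n}\hat f_j^2,\qquad u_n'=\frac{\hat B(S_{n+1})-\hat B(S_n)}{\mu\hat f_n}.$$
The $u_n'$ are i.i.d. $\mathcal N(0,R)$ and independent of the sequences $z$ and $\gamma$. Set
$$b_n=\frac{R[w^*-w(n)]}{\sqrt{\zeta(n)}},\qquad \gamma_n'=b_n^\top R^{-1}u_n',\qquad u(n)=u_n'+b_n(\gamma_n-\gamma_n'),$$
with $b_n=0$ if $\zeta(n)=0$. This replaces one Gaussian coordinate of $u_n'$ by an independent copy. The data therefore have the required law, and $e(n)=z(n)+\sqrt{\zeta(n)}\gamma_n$.

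*Step 3: stopping.* Put $h_n=\mu e^q(n)u(n)$, so that $W(n+1)=W(n)\circ(\mathbf 1+h_n)$. Fix $L$. Let $N$ be the first $n$, capped at $\lfloor\tau_1M\rfloor$, at which one of the following occurs:
$$|\zeta(n)-\xi_n|>c_0,\qquad \|W(n)\|_4>L,\qquad \max_i|h_{n-1,i}|>M^{-2/5}.$$
Before $N$, all conditional moments of $e^q(n)u_i(n)$ are bounded. The third cause thus has probability $o(1)$. In its absence the weights stay positive up to $N$.

Let $\mathbb E_n$ denote expectation given $w(0)$ and $(z(j),\gamma_j,u_j')_{j<n}$. For $n<N$, Gaussian integration by parts gives
$$\mathbb E_nh_n=\frac\nu M\alpha(\zeta(n))R(a-W(n)),\qquad \mathbb E_nh_{n,i}^2=\frac{\nu^2}M\big[\beta(\zeta(n))+O(b_{n,i}^2)\big].$$
Form the sums $Y_i$ from $W(n)$. By (9), the increment of $Y_i$ has conditional mean at most $CY_i/M$. Its conditional $p$th absolute moment is at most $C_pM^{-p/2}Y_i^p$. Hence
$$\mathbb E_nY_i^4(n+1)\le(1+C/M)Y_i^4(n),$$
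with $C$ independent of $L$. The maximal inequality, applied to $M^{-1}\sum_iY_i^4$, bounds the probability of the second cause by $C/L^4+o(1)$.

*Step 4: the accumulated error.* Define
$$d_n=\max_{j\le n\wedge N}\min\{1,|\zeta(j)-\xi_j|\},$$
$$\varepsilon_n=h_n-\tfrac12h_n^2-\mu\hat f_nu_n'-\frac\nu M\alpha(\xi_n)R(a-W(n))+\frac{\nu^2}{2M}\beta(\xi_n)\mathbf 1.$$
For $n<N$ we have $|b_{n,i}|\le1$, $\|b_n\|_4\le C_LM^{-1/2}$ and $|\sqrt{\zeta(n)}-\sqrt{\xi_n}|\le Cd_n$. Moreover,
$$h_n-\mu\hat f_nu_n'=\mu(e^q(n)-\hat f_n)u_n'+\mu e^q(n)b_n(\gamma_n-\gamma_n').$$
It follows that
$$\|\mathbb E_n\varepsilon_n\|_4\le\frac{C_L}M(d_n+M^{-1/2}),\qquad \mathbb E_n\|\varepsilon_n\|_4^4\le\frac{C_L}{M^2}(d_n^4+M^{-2}).$$
Let $\mathcal E_n=\max_{j\le n\wedge N}\|\sum_{l<j}\varepsilon_l\|_4$. Applying Burkholder's and Jensen's inequalities in each coordinate yields
$$\mathbb E\mathcal E_n^4\le C_L\Big(\frac1M\sum_{j<n}\mathbb Ed_j^4+M^{-2}\Big).\tag{33}$$

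*Step 5: comparison.* Kolmogorov's inequality gives $\max_n|S_n-S(n/M)|\le M^{-1/3}$ with probability $1-o(1)$. The Brownian modulus of continuity and a union bound then make $\hat B_i(S_{\lfloor M\tau\rfloor})-\hat B_i(S(\tau))$ uniformly small in $i$ and $\tau$. In the absence of the third cause, the cubic remainders of $\log(1+h_{n,i})$ sum to $O(M^{-1/5})$.

Consequently, on an event of probability $1-o(1)$, the process $y(\tau)=\log W(\lfloor M\tau\rfloor)$ satisfies (32) for $\tau\le N/M$, up to an additive error $\Delta$ with $\|\Delta(\tau)\|_4\le\mathcal E_{\lfloor M\tau\rfloor}+o(1)$. We include the conclusions of Step 1 in this event.

In each coordinate, $e^y-e^x=\vartheta(y-x)$ with $0<\vartheta\le e^x+e^y$. Therefore
$$\frac d{d\tau}\|y-x-\Delta\|_{R^{-1}}^2=-2\nu\alpha\langle y-x-\Delta,e^y-e^x\rangle\le C\langle\Delta^2,e^x+e^y\rangle\le C_L\|\Delta\|_4^2.$$
So $\|y-x\|\le C_L\mathcal E_n+o(1)$ up to time $(n\wedge N)/M$. By (31) and Step 1, $d_n\le C_L\mathcal E_n+o(1)$ on the same event.

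Since $d_n\le1$ everywhere, (33) and Gronwall's inequality give $\mathbb Ed_n^4\to0$ and $\mathbb E\mathcal E_n^4\to0$, uniformly for $n\le\tau_1M$. The first cause of stopping thus has probability $o(1)$. Finally, $\|W-X\|_1\le\|W+X\|\,\|y-x\|$, and interpolation with the bounded fourth norms gives $\|W-X\|\to0$. Letting $L\to\infty$ completes the proof. ∎

## Appendix C: Proof of Theorem 4(b) for White Inputs

The case $q=1$ is covered by condition 2, so let $q=3$. By Helly's theorem we may assume that $\mathcal L(t)$ converges as $M\to\infty$ for every $t\ge1$. The limit decreases to some $\mathcal L_\infty$ as $t\to\infty$. Let $\hat a$ be the nonincreasing quantile function of the limiting empirical law of the $a_i$.

*Claim.* Let $\xi_1$ be a limit point of $\xi(t)$, and put $\ell=\Lambda(\xi_1)$. There is $\omega\in[0,1]$ such that $\hat a\ge\ell$ on $(0,\omega)$ and
$$\int_0^\omega(\hat a-\ell)=\ell\,[\mathcal L_\infty+\Phi(\xi_1)],\qquad \int_0^\omega\hat a(\hat a-\ell)=P-\xi_1.\tag{34}$$

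To prove the claim, choose $t_j\to\infty$ with $\xi(t_j)\to\xi_1$. Let $m^H$ be the average of $m$ over $[t_j,t_j+H]$. We take limits in the order $M$, $j$, $H$. Since $\dot\xi\in L^2$, $\lambda\to\ell$ uniformly on $[t_j-H,t_j+H]$. By (7) and (22), the quantities $\langle\mathbf 1,m^H\rangle$ and $\langle a,m^H\rangle$ tend to the two right sides of (34). It remains to identify $m^H$.

For $R=I$, equation (5) can be solved explicitly. With
$$Z_i(t',t)=\int_{t'}^t(a_i-\lambda)\,dt''+\int_{t'}^t\sqrt{2\lambda}\,dB_i,$$
we have
$$\frac1{X_i(t)}=\frac{e^{-Z_i(t',t)}}{X_i(t')}+\int_{t'}^te^{-Z_i(t'',t)}\,dt'',\tag{35}$$
$$m_i^H=\frac1H\,\mathbb E\log\Big(1+X_i(t_j)\int_{t_j}^{t_j+H}e^{Z_i(t_j,t)}\,dt\Big).$$
Together with (10), the second formula gives $0\le m_i^H\le(a_i-\ell)_++o(1)$. It gives $m_i^H=(a_i-\ell)_++o(1)$ if $1/X_i(t_j)$ is tight, and $m_i^H=o(1)$ if $X_i(t_j)\to0$ in probability.

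Pass to a subsequence of $j$ along which
$$\max_{t'\le t_j}\int_{t'}^{t_j}[\Lambda(\xi(t))-b]\,dt$$
converges in $[0,\infty]$ for every rational $b$. The limit is nonincreasing in $b$. Let $b_*$ be the threshold between its infinite and finite values. Then $\ell\le b_*<\infty$. Fix $\epsilon>0$ and divide the taps into three groups. The estimates below are uniform within each group.

- If $a_i\ge b_*+2\epsilon$, then $\mathbb EZ_i(t',t_j)\ge\epsilon(t_j-t')-C$ for all $t'\le t_j$. Read backward from $t_j$, the random part of $Z_i$ is a Brownian motion run at bounded speed. So (35) with $t'=0$ shows that $1/X_i(t_j)$ is tight.
- If $a_i\le b_*-2\epsilon$, there are $t_j'$ with $t_j-t_j'\to\infty$ and $\mathbb EZ_i(t_j',t_j)\le-\epsilon(t_j-t_j')$. Then $X_i(t_j)\le X_i(t_j')e^{Z_i(t_j',t_j)}\to0$ in probability.
- The remaining taps contribute $(b_*-\ell)\omega'+O(\epsilon)$ to $\langle\mathbf 1,m^H\rangle$ and $b_*(b_*-\ell)\omega'+O(\epsilon)$ to $\langle a,m^H\rangle$. Here $\omega'$ lies between zero and the proportion of these taps.

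Letting $\epsilon\to0$ proves the claim.

Now suppose that $\xi(t)$ does not converge. Its limit points fill a nondegenerate interval in $[0,P]$. The roots of (25) form a closed set with no interior, so this interval contains an open interval $J$ free of roots.

For $\xi_1\in J$, the number $P-\Psi(\ell)=\int_0^1\hat a(\hat a-\ell)_+$ differs from $P-\xi_1$. By (34), $\hat a>\ell$ therefore holds slightly beyond $\omega$. The second equation in (34) thus determines $\omega$ as a locally Lipschitz function of $\xi_1\in J$.

Put $A=\int_0^\omega\hat a$, which equals $\ell(\omega+\mathcal L_\infty+\Phi)$ by the first equation. Differentiating both equations, and using $\Phi'=-1/\ell^2$, gives almost everywhere
$$\ell\,(\hat a(\omega)-\ell)\frac{d\omega}{d\xi_1}=A\Lambda'-1=\hat a(\omega)\,(\hat a(\omega)-\ell)\frac{d\omega}{d\xi_1}.$$
Since $\hat a(\omega)>\ell$, we conclude that $d\omega/d\xi_1=0$. Then $A$ is constant and $A\Lambda'=1$ on $J$. This is impossible, because for $q=3$ the rational function $\Lambda$ is not affine. ∎
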